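\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bSig}{\mathbf{\Sigma}}
\newcommand{\bOm}{\mathbf{\Omega}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title{A Short Proof of Singular Value Convergence for the Randomized Block Lanczos Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
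\maketitle

\begin{abstract}
Randomized block Lanczos is a standard method for low rank approximation. Yuan, Gu and Li bounded the error in its singular values for every block size. We give a short proof of their theorem, as stated, from one scalar polynomial and one application of the Courant--Fischer theorem. The proof needs a weaker hypothesis, gives an explicit constant, and allows any Chebyshev argument $\gamma\ge1$, so that superlinear convergence follows at once. It also recovers the particular constant that appears in the original proof, once a factor $2$ is removed from the gap. A $7\times7$ example shows that this constant is not valid with the factor $2$ in place.
\end{abstract}

\section{Introduction}

Large data matrices are routinely replaced by approximations of low rank. The truncated singular value decomposition (SVD) is the best such approximation, but it is often too expensive. The randomized block Lanczos (RBL) algorithm computes a substitute from a few products of the matrix with blocks of $b$ vectors.

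Yuan, Gu and Li \cite{ygl} showed that the $k$ singular values returned by RBL converge at a Chebyshev rate, even when $b<k$. Their proof builds a special basis for part of the Krylov subspace. It uses a block elimination, two QR factorizations, an interlacing lemma, and a norm estimate through an inverse Gram matrix.

In this paper we prove their main theorem without these steps. We apply a polynomial to a fixed subspace and compare two groups of coordinates of the resulting vectors. The tools are classical. The saving comes from treating the Chebyshev argument as a free parameter: the subspace then needs no zero block and no orthonormal basis, and it does not change with the iteration count.

Section~\ref{sec:background} recalls the algorithm and earlier work. Section~\ref{sec:theory} states and proves the results. Section~\ref{sec:example} gives an example concerning the size of the constant, and Section~\ref{sec:conclusions} concludes.

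\section{Background}\label{sec:background}

\subsection{Preliminaries}

Arithmetic is exact, and $\|\cdot\|$ is the Euclidean or spectral norm. Let $\bA\in\mathbb{R}^{m\times n}$. After appending zero rows if necessary, write $\bA=\bU\bSig\bV^T$, where $\bU$ has orthonormal columns $\mathbf{u}_1,\dots,\mathbf{u}_n$, $\bV$ is orthogonal, and $\bSig$ is diagonal with entries $\sigma_1\ge\dots\ge\sigma_n\ge0$.

The Chebyshev polynomial $T_\ell$ has degree $\ell$ and is odd when $\ell$ is odd. It satisfies $T_\ell(\cos t)=\cos\ell t$ and $T_\ell(\cosh t)=\cosh\ell t$. Hence $|T_\ell|\le1$ on $[-1,1]$. On $[1,\infty)$ it is positive and nondecreasing, with
\begin{equation}\label{eq:cheb}
x\,T_\ell(x)\le T_{\ell+1}(x)\le 2x\,T_\ell(x).
\end{equation}

\subsection{The Algorithm}

The inputs are $\bA$, a target rank $k\le\operatorname{rank}\bA$, a starting matrix $\bOm\in\mathbb{R}^{n\times b}$, and an iteration count $q$. RBL computes an orthonormal basis $\bQ$ for the column span of
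\[
\bK=\begin{bmatrix}\bA\bOm&(\bA\bA^T)\bA\bOm&\cdots&(\bA\bA^T)^q\bA\bOm\end{bmatrix}
\]
and returns the rank-$k$ truncated SVD $\bB_k$ of $\bQ\bQ^T\bA$. In practice $\bOm$ is Gaussian. The results below are deterministic, as are those of \cite{ygl}.

For $j\le k$ we have $\sigma_j(\bB_k)=\sigma_j(\bA^T\bQ)$. The Courant--Fischer theorem \cite{parlett} therefore reads
\begin{equation}\label{eq:cf}
\sigma_j(\bB_k)=\max_{\substack{E\subseteq\spn\bK\\ \dim E=j}}\ \min_{\mathbf{0}\ne\mathbf{u}\in E}\frac{\|\bA^T\mathbf{u}\|}{\|\mathbf{u}\|}.
\end{equation}
Dropping the constraint $E\subseteq\spn\bK$ gives $\sigma_j\ge\sigma_j(\bB_k)$, so only lower bounds need proof.

\subsection{Previous Work}

Bounding Ritz values by a trial polynomial is the method of Kaniel \cite{kaniel}, Paige \cite{paige} and Saad \cite{saad}. So is multiplying a Chebyshev polynomial by factors that vanish at unwanted eigenvalues. Normalizing a starting block so that its leading coordinates form an identity matrix goes back to Rutishauser \cite{rutishauser} and is used in \cite{saad}. Related subspace estimates are due to Knyazev \cite{knyazev} and to Li and Zhang \cite{lizhang}. We use these devices and claim none of them as new.

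For randomized methods, Musco and Musco \cite{musco} used odd Chebyshev polynomials when $b\ge k$. The analysis in \cite{ygl} adapts Gu's work on subspace iteration \cite{gu}. It handles small $b$ by grouping the first few Krylov blocks into one wide starting matrix, and we keep this idea. Meyer, Musco and Musco \cite{mmm}, Chen et al.\ \cite{chen}, and Kressner and Shao \cite{ks} use the same grouping. They bound the quality of the wide matrix probabilistically and then invoke a large-block convergence theorem. We invoke no such theorem. Their results have a different form from that of \cite{ygl}, for which the original proof is the only one we know.

\section{Theoretical Results}\label{sec:theory}

\subsection{Problem Statement}

Write $q=p+d$, where $d\ge0$ is fixed and $p\ge0$ varies. Put $\widehat{\bOm}=\bV^T\bOm$ and
\[
\bW=\begin{bmatrix}\widehat{\bOm}&\bSig^2\widehat{\bOm}&\cdots&\bSig^{2d}\widehat{\bOm}\end{bmatrix}.
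\]
This matrix does not depend on $q$. The blocks of $\bK$ are $\bU\bSig^{2i+1}\widehat{\bOm}$ for $0\le i\le q$. Thus every odd polynomial $\varphi$ of degree at most $2p+1$ satisfies
\begin{equation}\label{eq:incl}
\spn\bigl(\bU\varphi(\bSig)\bW\bigr)\subseteq\spn\bK.
\end{equation}

Let $r,s\ge0$ be integers with $k+s+r\le n$ and $k+r\le(d+1)b$. This includes the choice $k+r=(q-p)b$ made in \cite{ygl}. For $j\le k$, let $\bG_j$ be the square submatrix of $\bW$ in columns $1,\dots,j+r$ and rows
\[
1,\dots,j\quad\text{and}\quad j+s+1,\dots,j+s+r.
\]
In the notation of \cite{ygl}, the first $k+r$ columns of $\bW$ are cut into blocks $\bV_{11},\dots,\bV_{42}$, of heights $k,s,r,n-k-s-r$ and widths $k,r$. The two hypotheses there are that $\bV_{32}$ and $\bS=\bV_{11}-\bV_{12}\bV_{32}^{-1}\bV_{31}$ are nonsingular. They imply that $\bG_k$ is nonsingular, since $\det\bG_k=\det\bV_{32}\det\bS$.

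We seek a lower bound for $\sigma_j(\bB_k)$ in terms of the gap
\[
g_j=\frac{\sigma_j-\sigma_{j+s+r+1}}{\sigma_{j+s+r+1}}.
\]
This presupposes $\sigma_{j+s+r+1}>0$. Remark~\ref{rem:zero} treats the degenerate case.

\subsection{Key Results}

The proofs are in Subsection~\ref{ssec:analysis}. We begin with the main theorem of Yuan, Gu and Li.

\begin{theorem}[{\cite[Theorem III.1]{ygl}}]\label{thm:main}
If $\bG_k$ is nonsingular, there is a constant $\cC$, independent of $q$, such that for all $p\ge0$ and $j=1,\dots,k$,
\begin{equation}\label{eq:main}
\sigma_j\ge\sigma_j(\bB_k)\ge\frac{\sigma_{j+s}}{\sqrt{1+\cC^2\,T_{2p+1}^{-2}(1+2g_j)}}.
\end{equation}
\end{theorem}

For a fixed finite matrix the Krylov subspace eventually stops growing, so the size of $\cC$ matters. We prove the following stronger statement, in which the constant is explicit.

\begin{theorem}\label{thm:general}
Let $j\le k$ and $\gamma\ge1$. Let $\bZ\in\mathbb{R}^{n\times j}$ have columns in $\spn\bW$, and suppose that its first $j$ rows form the identity matrix. Define the sets
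\begin{align*}
J&=\{i:\ \sigma_i<\sigma_{j+s},\ \text{row $i$ of $\bZ$ is nonzero}\},\\
M&=\{\sigma_i/\sigma_j:\ i\in J,\ \sigma_i>\sigma_j/\gamma\}\subset(0,1),
\end{align*}
and let $\bZ_J$ consist of the rows of $\bZ$ indexed by $J$. Then for all $p\ge0$,
\begin{equation}\label{eq:general}
\sigma_j(\bB_k)\ge\frac{\sigma_{j+s}}{\sqrt{1+\cC^2\,T_{2p+1}^{-2}(\gamma)}},
\end{equation}
where
\[
\cC=\cL\,\|\bZ_J\|,\qquad \cL=\prod_{\mu\in M}\frac{4\gamma^2}{1-\mu^2}.
\]
\end{theorem}

The theorem in \cite{ygl} leaves $\cC$ unspecified, but its proof arrives at a particular value. One choice of $\bZ$ recovers that value.

\begin{corollary}[Special case: $\gamma=1+g_j$]\label{cor:constant}
Suppose that $\bG_j$ is nonsingular. Let $\bW'$ consist of the first $j+r$ columns of $\bW$, put
\[
\bZ=\bW'\bG_j^{-1}\begin{bmatrix}\bI_j\\ \mathbf{0}\end{bmatrix},
\]
and let $\cC_0$ be the norm of the part of $\bZ$ below row $j+s+r$. Then \eqref{eq:general} holds with $\gamma=1+g_j$ and $\cC=\cC_0$. For $j=k$, under the hypotheses of \cite{ygl}, this is the constant obtained there:
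\begin{equation}\label{eq:c0}
\cC_0=\bigl\|(\bV_{41}-\bV_{42}\bV_{32}^{-1}\bV_{31})\,\bS^{-1}\bigr\|.
\end{equation}
\end{corollary}

If $b\ge k+r$ we may take $d=0$. Then $p=q$, and $\cC_0$ depends only on $\widehat{\bOm}$.

The proof in \cite{ygl} pairs $\cC_0$ with the argument $1+2g_j$, by shifting $T_{2p+1}$ to the interval $[0,\sigma_{j+s+r+1}]$. The shifted polynomial is not odd, so \eqref{eq:incl} does not apply to it. Section~\ref{sec:example} shows that this pairing is false. Theorem~\ref{thm:main} is true as stated, but its constant needs an extra factor such as $\cL$.

Finally, the freedom in $\gamma$ gives a precise form of the superlinear convergence described in \cite[Theorem III.5]{ygl}. We state it in terms of $q$th roots of the error.

\begin{corollary}\label{cor:super}
Let $\bA$ be a compact operator between real Hilbert spaces, and let the columns of $\bOm$ lie in its domain. Let $j\le k$, and suppose that for some $d$ the first $j$ rows of $\bW$ are linearly independent. Then
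\[
\bigl(\sigma_j-\sigma_j(\bB_k)\bigr)^{1/q}\to0\qquad(q\to\infty).
\]
\end{corollary}

\subsection{Intuition}

Two observations drive the proof.
\begin{enumerate}
\item The polynomial $T_\ell(\gamma x/\sigma_j)$ suppresses the singular values below $\sigma_j/\gamma$. Each unwanted singular value above that level can be made a root. This costs one iteration, which changes the bound by a constant factor.
\item If most of a vector lies in the coordinates with $\sigma_i\ge\sigma_{j+s}$, then $\bSig$ stretches it by nearly $\sigma_{j+s}$ or more. By \eqref{eq:cf}, a $j$-dimensional space of such vectors is all we need.
\end{enumerate}

\subsection{Analysis}\label{ssec:analysis}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Scaling $\bA$ changes neither $\spn\bK$ nor $\spn\bW$, so assume $\sigma_j=1$. Put $\nu=|M|$ and $\varepsilon=\cL/T_{2p+1}(\gamma)$.

\emph{Step 1.} We find an odd polynomial $\varphi$ of degree at most $2p+1$ with
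\begin{equation}\label{eq:filter}
\varphi(\sigma_i)\ge1\ \ (i\le j),\qquad|\varphi(\sigma_i)|\le\varepsilon\ \ (i\in J).
\end{equation}
If $p<\nu$, then \eqref{eq:cheb} gives $T_{2p+1}(\gamma)\le(2\gamma)^{2\nu}\le\cL$. So $\varepsilon\ge1$, and $\varphi(x)=x$ will do. Otherwise put $\ell=2(p-\nu)+1$ and
\[
\varphi(x)=\frac{T_\ell(\gamma x)}{T_\ell(\gamma)}\prod_{\mu\in M}\frac{x^2-\mu^2}{1-\mu^2}.
\]
Every factor is at least $1$ when $x\ge1$. For $i\in J$, either $\sigma_i\in M$ and $\varphi(\sigma_i)=0$, or $\sigma_i\le1/\gamma$. In the second case every numerator has modulus at most $1$, so by \eqref{eq:cheb}
\[
|\varphi(\sigma_i)|\le\frac{\cL}{(2\gamma)^{2\nu}\,T_\ell(\gamma)}\le\frac{\cL}{T_{2p+1}(\gamma)}=\varepsilon.
\]

\emph{Step 2.} For $\bc\in\mathbb{R}^j$ let $\by=\varphi(\bSig)\bZ\bc$. Let $\by_+$ collect the coordinates of $\by$ with $\sigma_i\ge\sigma_{j+s}$, and let $\by_-$ collect the others. Then $\by_+$ includes the coordinates $\varphi(\sigma_i)c_i$ for $i\le j$, and $\by_-$ vanishes outside $J$. By \eqref{eq:filter},
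\[
\|\by_+\|\ge\|\bc\|,\qquad\|\by_-\|\le\varepsilon\|\bZ_J\|\,\|\bc\|.
\]
By the first inequality and \eqref{eq:incl}, the vectors $\bU\by$ form a $j$-dimensional subspace of $\spn\bK$. For $\bc\ne\mathbf{0}$,
\begin{align*}
\frac{\|\bA^T\bU\by\|^2}{\|\bU\by\|^2}=\frac{\|\bSig\by\|^2}{\|\by\|^2}
&\ge\frac{\sigma_{j+s}^2\|\by_+\|^2}{\|\by_+\|^2+\|\by_-\|^2}\\
&\ge\frac{\sigma_{j+s}^2}{1+\varepsilon^2\|\bZ_J\|^2}.
\end{align*}
Now \eqref{eq:cf} gives \eqref{eq:general}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $j\le k$. Since $\bG_k$ is nonsingular, the first $j$ rows of $\bW$ are linearly independent, so they have a right inverse $\mathbf{X}$. Apply Theorem~\ref{thm:general} with $\bZ=\bW\mathbf{X}$ and $\gamma=1+2g_j$, neither of which depends on $q$. Take the largest of the $k$ constants.
\end{proof}

This completes the proof of the main theorem. Of its hypothesis we used only that the first $k$ rows of $\bW$ are independent. We turn to the corollaries.

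\begin{proof}[Proof of Corollary~\ref{cor:constant}]
By the definition of $\bG_j$, the first $j$ rows of $\bZ$ form the identity, and rows $j+s+1,\dots,j+s+r$ vanish. So every $i\in J$ exceeds $j+s+r$ and has $\sigma_i\le\sigma_{j+s+r+1}=\sigma_j/\gamma$. Hence $M$ is empty, $\cL=1$, and $\|\bZ_J\|\le\cC_0$. Formula \eqref{eq:c0} follows from
\[
\bG_k\begin{bmatrix}\bI_k\\-\bV_{32}^{-1}\bV_{31}\end{bmatrix}\bS^{-1}=\begin{bmatrix}\bI_k\\ \mathbf{0}\end{bmatrix}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:super}]
The SVD and \eqref{eq:cf} hold for compact operators. Choose $\bZ=\bW\mathbf{X}$ as above. Its columns are square summable, and $M$ is finite for each $\gamma$ because $\sigma_i\to0$. So $\cC$ is finite, and the proof of Theorem~\ref{thm:general} applies unchanged. Take $s=0$. From \eqref{eq:cheb} and $1-(1+x)^{-1/2}\le x$ for $x\ge0$, we get
\[
0\le\sigma_j-\sigma_j(\bB_k)\le\sigma_j\,\cC^2\,\gamma^{-4(q-d)-2}.
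\]
The upper limit of the $q$th roots is at most $\gamma^{-4}$, and $\gamma$ is arbitrary.
\end{proof}

\begin{remark}\label{rem:zero}
If $\rho=\operatorname{rank}\bA\le j+s+r$, we read $g_j$ as infinite and the lower bound in \eqref{eq:main} as $\sigma_j(\bB_k)\ge\sigma_{j+s}$. This also holds. It is trivial when $j+s>\rho$. Otherwise, at least $\rho-s$ of the first $\rho$ rows of $\bW$ pass through $\bG_k$ and are therefore independent. So $\spn(\bU\bSig\bW)\subseteq\spn\bK$ has codimension at most $s$ in $\spn\{\mathbf{u}_1,\dots,\mathbf{u}_\rho\}$. It meets $\spn\{\mathbf{u}_1,\dots,\mathbf{u}_{j+s}\}$ in dimension at least $j$, and \eqref{eq:cf} applies.
\end{remark}

\section{Numerical Example}\label{sec:example}

We show that \eqref{eq:main} can fail with $\cC=\cC_0$. The example can be checked by hand and is not used in the proofs above.

Take $k=j=b=1$ and $r=s=0$, with $p=q-1$ as in \cite{ygl}. Put $N=2q+1$ and $x_i=\cos(i\pi/N)$, and let
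\[
\bA=\operatorname{diag}(2,x_0,\dots,x_q),\qquad\bOm=(1,\dots,1)^T.
\]
The hypotheses of \cite{ygl} hold, with $g_1=1$ and $\cC_0^2=q+1$.

Every $\by\in\spn\bK$ has the form $(\varphi(2),\varphi(x_0),\dots,\varphi(x_q))^T$, where $\varphi$ is odd of degree at most $N$. Let $\by_-$ be $\by$ without its first coordinate. Since $x_{N-i}=-x_i$, we have $|\varphi(x_i)|\le\|\by_-\|$ for all $0\le i\le N$.

We now use Chebyshev's classical extremal argument. Let $L_0,\dots,L_N$ be the Lagrange basis polynomials for the nodes $x_0>\dots>x_N$. The sign of $L_i(2)$ is $(-1)^i=T_N(x_i)$. Hence $\sum_i|L_i(2)|=T_N(2)$, and $|\varphi(2)|\le T_N(2)\|\by_-\|$. Together with $\|\bA\by\|^2\le4\|\by\|^2-3\|\by_-\|^2$, this gives
\[
\sigma_1(\bB_1)^2\le4-\frac{3}{1+T_{2q+1}^2(2)}.
\]
On the other hand, \eqref{eq:main} implies $\sigma_1(\bB_1)^2\ge4-4\,\cC^2\,T_{2q-1}^{-2}(3)$. Any valid constant for this matrix must therefore satisfy
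\begin{equation}\label{eq:lower}
\cC^2\ge\frac34\cdot\frac{T_{2q-1}^2(3)}{1+T_{2q+1}^2(2)}.
\end{equation}

For $q=5$ the matrix is $7\times7$. Here $T_9(3)=3880899$ and $T_{11}(2)=978122$, so \eqref{eq:lower} forces $\cC^2>11$, whereas $\cC_0^2=6$.

Along this family of matrices, the right side of \eqref{eq:lower} grows like $\bigl((3+\sqrt8)/(2+\sqrt3)\bigr)^{4q}$, while $|M|\le q+1$. So with the argument $1+2g_j$, a factor exponential in $|M|$, as in $\cL$, cannot be avoided in general.

\section{Conclusions}\label{sec:conclusions}

The convergence theorem of Yuan, Gu and Li follows from one polynomial and the Courant--Fischer theorem, and it requires only that the first $k$ rows of $\bW$ be independent. The same argument gives their constant with the Chebyshev argument $1+g_j$, and superlinear convergence for compact operators.

We have not optimized $\cL$, nor estimated $\|\bZ_J\|$ for Gaussian $\bOm$. The probabilistic bounds of \cite{chen,ks} concern quantities of the latter kind, and it would be natural to combine them with Theorem~\ref{thm:general}.

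\begin{thebibliography}{99}

\bibitem{ygl} Q.~Yuan, M.~Gu, and B.~Li, ``Superlinear convergence of randomized block Lanczos algorithm,'' arXiv:1808.06287, 2018.

\bibitem{parlett} B.~N. Parlett, \emph{The Symmetric Eigenvalue Problem}. SIAM, 1998.

\bibitem{kaniel} S.~Kaniel, ``Estimates for some computational techniques in linear algebra,'' \emph{Math. Comp.}, vol.~20, 1966.

\bibitem{paige} C.~C. Paige, ``The computation of eigenvalues and eigenvectors of very large sparse matrices,'' Ph.D. dissertation, University of London, 1971.

\bibitem{saad} Y.~Saad, ``On the rates of convergence of the Lanczos and the block-Lanczos methods,'' \emph{SIAM J. Numer. Anal.}, vol.~17, 1980.

\bibitem{rutishauser} H.~Rutishauser, ``Computational aspects of F.~L. Bauer's simultaneous iteration method,'' \emph{Numer. Math.}, vol.~13, 1969.

\bibitem{knyazev} A.~V. Knyazev, \emph{Computation of Eigenvalues and Eigenvectors in Mesh Problems: Algorithms and Error Estimates}. Moscow, 1986. English translation, arXiv:2612.00465.

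\bibitem{lizhang} R.-C. Li and L.-H. Zhang, ``Convergence of the block Lanczos method for eigenvalue clusters,'' \emph{Numer. Math.}, vol.~131, 2015.

\bibitem{musco} C.~Musco and C.~Musco, ``Randomized block Krylov methods for stronger and faster approximate singular value decomposition,'' in \emph{Advances in Neural Information Processing Systems}, 2015.

\bibitem{gu} M.~Gu, ``Subspace iteration randomization and singular value problems,'' \emph{SIAM J. Sci. Comput.}, vol.~37, 2015.

\bibitem{mmm} R.~A. Meyer, C.~Musco, and C.~Musco, ``On the unreasonable effectiveness of single vector Krylov methods for low-rank approximation,'' arXiv:2305.02535, 2023.

\bibitem{chen} T.~Chen, E.~N. Epperly, R.~A. Meyer, C.~Musco, and A.~Rao, ``Does block size matter in randomized block Krylov low-rank approximation?'' arXiv:2508.06486, 2025.

\bibitem{ks} D.~Kressner and N.~Shao, ``Sharp bounds for cluster robustness of randomized small-block Lanczos methods,'' arXiv:2612.20030, 2026.

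\end{thebibliography}

\end{document}
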